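# Which Games Can Be Compared without Selecting Equilibria? A Structure Theorem for Outcome Correspondence between Nearby Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must choose which of several games a group of agents will play, without knowing how they select among equilibria. Oesterheld and Conitzer compare games in this situation by assuming *outcome correspondences*, for example that making an action more attractive cannot lead the agents to abandon it. We ask which outcome correspondences hold for *all* Bayesian agents who share a common prior and have slight doubts about each other's private rewards for their actions.

We answer this question for finite families of games sufficiently close to one irreducible game. (Almost every finite game is irreducible.) If that game is not supermodular under any total ordering of the actions, then every assignment of strict equilibria that treats strategically equivalent games alike is the uniquely rationalizable play of a single group of agents. If it is supermodular, there is exactly one further constraint: monotone comparative statics. Near generic games, requiring the play to have ex ante probability close to one adds no constraint between games. For agents who only doubt whether others are committed to an action, we prove the same dichotomy under an additional no-domination condition. For these agents we also characterize, with no closeness requirement, the possible selections between the two extreme equilibria of $n$-player Stag Hunts.

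## 1 Introduction

Suppose that you regulate three firms, each of which can adopt a new standard ($x_i=1$) or not ($x_i=0$). The firms form a ring, and each mainly wants to match its predecessor. You may pay a small subsidy $s$ for adoption. Consider two versions of Firm $i$'s payoff:

$$\text{(A)}\quad x_i\,(12x_{i-1}+2x_{i+1}-7+s),\qquad\qquad \text{(B)}\quad x_i\,(12x_{i-1}-2x_{i+1}-5+s).$$

The two versions have the same best replies to pure strategies and the same two pure equilibria. Either all firms adopt and earn $5+s$, or none adopts and all earn $0$. You do not know which equilibrium will be played. Can you at least be sure that the subsidy does no harm?

Oesterheld and Conitzer [16, 17] address such questions with assumptions about *outcome correspondence* (OC), which relate play in one game to play in another. They consider four assumptions in [17]:

- Strictly dominated actions can be removed.
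- Isomorphic games are played isomorphically.
- A pure equilibrium is played if one exists.
- In $2\times2$ Stag Hunts, a player who takes the high action keeps taking it when it becomes more attractive. We call this *monotonicity*.

If the assumptions imply that one game always turns out at least as well as another, the first is a *safe improvement* (SI) on the second. Extending monotonicity to our three firms would make the subsidy a safe Pareto improvement in both versions.

This approach leaves open which assumptions are justified and whether important ones are missing. We study these questions in a standard model of equilibrium selection, in which small doubts about other players' payoffs can leave a unique rationalizable outcome [3, 10, 21, 25]. We hold the agents and their doubts fixed and vary the game. An OC is valid if it holds whatever the doubts are.

The two versions of the example then differ sharply. In (A), the subsidy is safe. In (B), take any finite list of subsidies in $[0,1/4)$ and mark each one "success" or "failure" as you please. There is a single common-prior information structure that produces exactly this pattern. With probability arbitrarily close to one, the firms have the stated payoffs and the marked outcome is the only rationalizable one at every subsidy on the list. What separates the versions is that (A) is supermodular and (B) is not.

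**Contributions.** In Section 3 we define which joint plays of a family of games are *realizable* by one group of agents. We consider two kinds of doubt: about private bonuses for actions, and about commitments to actions.

In Section 4 we give our main result (Theorem 2). It characterizes the realizable assignments of strict equilibria for every finite family in a neighborhood of an irreducible game. The neighborhood does not depend on the size of the family. For doubts about commitments, we also need a no-domination condition. The realizable assignments turn out to be the solutions of a *binary* constraint structure, the formalism proposed in [17]. Its only constraints are strategic equivalence and, in the supermodular case, monotonicity. Hence, outside these two cases, nearby games can be compared only if every strict equilibrium of one is at least as good as every strict equilibrium of the other (Corollary 3). Near generic games, asking for high ex ante probability restricts each game separately but adds no relation between games (Theorem 4).

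In Section 5 we drop the closeness requirement for $n$-player Stag Hunts with doubts about commitments. All restrictions on the choice between the two extreme equilibria are again binary. Each follows from dominance, isomorphism and an $n$-player form of monotonicity (Theorem 5). All proofs are in the appendix.

## 2 Preliminaries

**Normal-form games.** All games have the same $n\ge2$ players and the same finite action sets $A_i$, with $|A_i|\ge2$. The distance between two games is the largest absolute difference between corresponding payoffs. A *belief* of Player $i$ is a possibly correlated distribution on $A_{-i}$. For $a,b\in A_i$ and $c\in A_{-i}$, let

$$D_i^\Gamma(a,b;c)=u_i^\Gamma(b,c)-u_i^\Gamma(a,c).$$

We extend $u_i$ and $D_i$ linearly to beliefs. Given total orders on the $A_i$, we order profiles coordinatewise. We write $\mu\le\mu'$ if the two beliefs can be coupled so that $c\le c'$ always. A game is *supermodular* under these orders if $D_i(a,b;c)$ is nondecreasing in $c$ whenever $a<b$. Throughout, orders on actions are total.

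**Binary constraint structures and safe improvements.** Let $\mathcal G$ be a finite family of games. An *assignment* $\pi$ gives an outcome $\pi(\Gamma)$ for each $\Gamma\in\mathcal G$. A *binary constraint structure* (BCS) specifies a set of permitted outcomes for each game, and OCs that each restrict the outcomes of two games. Given the principal's preferences $\succeq$ over the outcomes of all games, $\Gamma'$ is an SI on $\Gamma$ if $\pi(\Gamma')\succeq\pi(\Gamma)$ for every assignment that satisfies the BCS [17].

**Incomplete information.** An *environment* consists of finite type sets $T_i$ and a common prior $P$ on type profiles under which each type has positive probability. There are three kinds of type.

- A *normal* type has the payoffs of the game being played.
- A *committed* type takes the same fixed action in every game.
- A type with *bonus* $\theta\in\mathbb R^{A_i}$ receives $u_i^\Gamma(a,c)+\theta(a)$ in game $\Gamma$.

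The *bonus model* allows all three kinds. The *commitment model* allows only the first two, so that its only *allowed bonus* is $\theta=0$. In the commitment model we assume that no game gives a player two actions with identical own payoffs.

We use interim correlated rationalizability [6]. For a type $t$ committed to $a$, let $S^k_\Gamma(t)=\{a\}$ for all $k$. For any other type $t$ of Player $i$, let $S^0_\Gamma(t)=A_i$. A *round-$k$ conjecture* of $t$ is a distribution on pairs $(t_{-i},c)$ that has marginal $P(\cdot\mid t)$ and satisfies $c_l\in S^k_\Gamma(t_l)$ for all $l\ne i$. Let $S^{k+1}_\Gamma(t)$ be the set of best replies of $t$ to such conjectures. These sets are nonempty and decreasing. They stabilize at the set $S^\infty_\Gamma(t)$ of *rationalizable* actions.

## 3 Deriving outcome correspondences from incomplete information

Say that a type profile $(t_i)_i$ *plays* $\pi$ if $S^\infty_\Gamma(t_i)=\{\pi_i(\Gamma)\}$ for all $i$ and all $\Gamma\in\mathcal G$. Say that two types are *linked* if they occur together with positive probability.

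**Definition 1.** An assignment $\pi$ is *realizable* if for every $k$ some environment has a positive-probability type profile that plays $\pi$, such that all types within $k$ links of that profile are normal. It is *ex ante realizable* if for every $\varepsilon>0$ there is an environment in which, with probability at least $1-\varepsilon$, all players are normal and the type profile plays $\pi$.

The first notion says that the payoffs are mutual knowledge to arbitrarily high order, in the spirit of Weinstein and Yildiz [25]. The second follows Kajii and Morris [10]. In both, one environment must serve for all games.

We call $\Gamma'$ a *Bayesian SI* on $\Gamma$ if $\pi(\Gamma')\succeq\pi(\Gamma)$ for every realizable assignment of strict equilibria to $\{\Gamma,\Gamma'\}$.

To analyze these notions, call a function $r\colon\mathcal G\to A_i$ a *plan* for Player $i$. A distribution $\beta$ over profiles of the opponents' plans induces a belief $\beta_\Gamma$ in each game $\Gamma$.

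**Definition 2.** The sets of *attainable* plans are the smallest sets that contain the constant plans and are closed under the following step. Let $\beta$ be a distribution over profiles of attainable plans of $i$'s opponents, and let $\theta$ be an allowed bonus. If $\theta+u_i^\Gamma(\cdot,\beta_\Gamma)$ has a unique maximizer $r(\Gamma)$ for each $\Gamma$, then $r$ is attainable. We call $r$ the *response* to $(\beta,\theta)$.

**Proposition 1.** *In either model, if $\pi$ is realizable or ex ante realizable, then each $\pi_i$ is attainable. Conversely, if $\pi$ assigns strict equilibria and each $\pi_i$ is attainable, then $\pi$ is realizable.*

This reduction adapts familiar contagion arguments (see Section 6). Our main task is to determine which plans are attainable.

The model has two limitations worth noting. Types are attached to action labels, so it does not justify invariance under relabeling. Types may also be committed to dominated actions, so a reader who accepts the dominance assumption should think of our games as already reduced.

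## 4 Outcome correspondence between nearby games

### 4.1 Two outcome correspondences that always hold

**Strategic equivalence.** In the commitment model, write $\Gamma\equiv\Gamma'$ if for each $i$ there are $\lambda_i>0$ and a function $f_i$ with

$$u_i^{\Gamma'}(a,c)=\lambda_iu_i^\Gamma(a,c)+f_i(c).$$

In the bonus model we also require $\lambda_i=1$, since bonuses fix the scale of payoffs. Equivalent games give every type the same best replies.

**Monotonicity.** Fix orders on the actions. Write $\Gamma\trianglelefteq\Gamma'$ if the following holds for every player, every allowed bonus and all beliefs $\mu\le\mu'$. Whenever the best replies to $\mu$ in $\Gamma$ and to $\mu'$ in $\Gamma'$ are both unique, the first is at most the second.

In the bonus model, this is equivalent to

$$D_i^\Gamma(a,b;c)\le D_i^{\Gamma'}(a,b;c')\qquad\text{for all } i,\ a<b,\ c\le c'.\tag{1}$$

Indeed, (1) suffices by taking expectations. If (1) fails, choose $\theta(a)-\theta(b)$ strictly between the two sides and penalize all other actions heavily. If either game is supermodular, it is enough to check (1) for $c=c'$. This is the usual condition for monotone comparative statics [12, 24], and it generalizes the monotonicity assumption of [17].

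By induction on Definition 2, every attainable plan satisfies

$$\Gamma\equiv\Gamma'\ \Rightarrow\ r(\Gamma)=r(\Gamma'),\qquad\qquad \Gamma\trianglelefteq\Gamma'\ \Rightarrow\ r(\Gamma)\le r(\Gamma').\tag{2}$$

So these OCs are valid for all games.

### 4.2 Near an irreducible game there are no others

A *switch* is a triple $(i,a,b)$ with $a\ne b\in A_i$. Its *reverse* is $\overline{(i,a,b)}=(i,b,a)$. For switches $(l,x,y)$ and $(i,a,b)$ with $l\ne i$, and a profile $e$ of the remaining players, we call

$$D_i(a,b;y,e)-D_i(a,b;x,e)$$

a *cross-difference*. Draw an edge $(l,x,y)\to(i,a,b)$ if it is positive for some $e$. An edge thus means that the first switch can encourage the second.

**Definition 3.** A game is *irreducible* if for all switches $s,s'$ there is a directed path from $s$ to $s'$ or to $\overline{s'}$. It is *strongly reduced* if no player has distinct mixed actions $\alpha,\alpha'$ with $u_i(\alpha,c)\ge u_i(\alpha',c)$ for all $c$.

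Any game without vanishing cross-differences is irreducible, so almost every game is. So is any two-action game whose dependence network is strongly connected. A two-action game is strongly reduced exactly if each action is sometimes a strict best reply.

**Theorem 2.** *Let $\Gamma_0$ be irreducible. In the commitment model, let it also be strongly reduced. There is $\delta>0$ such that the following holds for every finite family $\mathcal G$ of games at distance less than $\delta$ from $\Gamma_0$, and every assignment $\pi$ of strict equilibria to $\mathcal G$.*

1. *Suppose $\Gamma_0$ is not supermodular under any orders. Then $\pi$ is realizable if and only if $\pi(\Gamma)=\pi(\Gamma')$ whenever $\Gamma\equiv\Gamma'$.*
2. *Suppose $\Gamma_0$ is supermodular under given orders. Then $\pi$ is realizable if and only if $\pi(\Gamma)=\pi(\Gamma')$ whenever $\Gamma\equiv\Gamma'$, and $\pi(\Gamma)\le\pi(\Gamma')$ whenever $\Gamma\trianglelefteq\Gamma'$.*

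*In the commitment model, both parts hold for assignments of arbitrary outcomes. In the bonus model, if all cross-differences of $\Gamma_0$ have absolute value at least $\gamma>0$, one can take $\delta=\gamma/(4\max_i|A_i|)$.*

The idea is that a chain of types can compute. A nearly indifferent type detects a small difference between two games. Types who respond to such types can form conjunctions and disjunctions of what was detected. They can also form negations if some switch indirectly encourages its own reverse, which happens exactly when $\Gamma_0$ is not supermodular. With negation the agents can compute any function of the game's equivalence class. Without it they compute exactly the monotone functions.

**Corollary 3.** *In the setting of Theorem 2, let $\Gamma\not\equiv\Gamma'$ be at distance less than $\delta$ from $\Gamma_0$.*

1. *Suppose $\Gamma_0$ is not supermodular under any orders, or that it is and neither $\Gamma\trianglelefteq\Gamma'$ nor $\Gamma'\trianglelefteq\Gamma$. Then $\Gamma'$ is a Bayesian SI on $\Gamma$ if and only if $\mathbf a'\succeq\mathbf a$ for all strict equilibria $\mathbf a$ of $\Gamma$ and $\mathbf a'$ of $\Gamma'$.*
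2. *If $\Gamma_0$ is supermodular and $\Gamma\trianglelefteq\Gamma'$, the same holds with the comparison restricted to $\mathbf a\le\mathbf a'$. If instead $\Gamma'\trianglelefteq\Gamma$, it is restricted to $\mathbf a'\le\mathbf a$.*

For instance, suppose that a non-supermodular $\Gamma_0$ as in the theorem has two strict equilibria with different payoff vectors. Then no sufficiently small intervention is a Bayesian safe Pareto improvement, unless it leaves the game strategically equivalent. The agents might move from one player's better equilibrium to that player's worse one.

Part 1 of Theorem 2 is the typical case in large games. Take $n\ge3$ players with $m$ actions each and independent standard Gaussian payoffs. The game is almost surely irreducible. It is supermodular under some orders with probability at most $1/m!$, because two independent vectors of payoff differences would have to rank $A_1$ identically. By Wendel's formula [26], a given player violates the condition of being strongly reduced with probability $2^{1-N}\sum_{j\le m-2}\binom{N-1}{j}$, where $N=m^{n-1}$. This tends to zero as $m$ grows.

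### 4.3 High ex ante probability adds no constraints between games

The type profiles behind Theorem 2 may be very unlikely under the prior. For single games, excluding unlikely profiles matters a great deal. In a $2\times2$ Stag Hunt, for example, it rules out a strictly risk-dominated equilibrium [10]. One might hope that it also yields new OCs.

**Theorem 4.** *In either model, let $\pi$ assign strict equilibria to a finite family $\mathcal G$. Suppose that one of the following holds.*

- *(i) $\mathcal G$ is as in part 1 of Theorem 2.*
- *(ii) Each $\Gamma\in\mathcal G$ is supermodular under some orders, and no player $i$ is indifferent between any two actions against $\pi_{-i}(\Gamma)$.*

*Then $\pi$ is ex ante realizable if and only if it is realizable and each $\pi(\Gamma)$ is ex ante realizable for the one-game family $\{\Gamma\}$.*

Suppose the game $\Gamma_0$ of Theorem 2 has no vanishing cross-differences and no payoff ties. Then, for small $\delta$, one of (i) and (ii) always holds. Passing to ex ante realizability therefore shrinks the domains of the BCS and leaves its constraints unchanged.

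In version (B) of our example, $(i,0,1)\to(i+1,0,1)\to(i,1,0)$, so the game is not supermodular under any orders. Here $\gamma=2$, which gives $\delta=1/4$. Both equilibria are ex ante realizable at each single subsidy in $[0,1/4)$ (Appendix A.5). Theorems 2 and 4 thus prove the claim of the introduction.

## 5 Outcome correspondence between distant games

Closeness cannot be dropped from Theorem 2. In version (B), the games with $s=0$ and $s=2$ satisfy (1). So a subsidy of $2$ is safe, although small subsidies are not. For distant games, the realizable assignments need not even be the solutions of a BCS (Appendix A.5).

There is, however, a global result for the games that motivated the monotonicity assumption. Call a game an *$n$-player Stag Hunt* if $A_i=\{0,1\}$, the game is supermodular under $0<1$, and the profiles $\mathbf 0$ and $\mathbf 1$ are strict equilibria. Abbreviate $D_i(c)=D_i(0,1;c)$. Write $\Gamma\rightsquigarrow\Gamma'$ if there are a nonempty set $I$ of players and numbers $\lambda_i>0$ such that

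$$\lambda_iD_i^\Gamma(x,\mathbf 1_{-I})\le D_i^{\Gamma'}(x,\mathbf 0_{-I})\qquad\text{for all } i\in I,\ x\in\{0,1\}^{I\setminus\{i\}}.\tag{3}$$

**Theorem 5.** *In the commitment model, let $\mathcal G$ be any finite family of $n$-player Stag Hunts, and let $\pi$ take values in $\{\mathbf 0,\mathbf 1\}$. Then $\pi$ is realizable if and only if $\pi(\Gamma)\le\pi(\Gamma')$ whenever $\Gamma\rightsquigarrow\Gamma'$.*

This is a completeness result for assumptions, as opposed to inference rules. Extend monotonicity to supermodular two-action games as follows: if every $D_i$ weakly increases, then whoever played $1$ still plays $1$. Each constraint in Theorem 5 then has this derivation.

1. Starting from $\Gamma$, make action $1$ dominant for the players outside $I$ (monotonicity), and remove their action $0$ (dominance).
2. Rescale payoffs by the $\lambda_i$ (isomorphism), and raise the $D_i$ to the right side of (3) (monotonicity).
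3. The result is the reduction of a version of $\Gamma'$ in which $0$ is dominant outside $I$. Undo this reduction (dominance), and raise the outsiders' incentives to those of $\Gamma'$ (monotonicity).

In this setting, then, no valid assumption about the choice between $\mathbf 0$ and $\mathbf 1$ is missing, however many games it might relate. Theorem 4(ii) gives the ex ante version.

## 6 Related work

**Safe (Pareto) improvements.** Oesterheld and Conitzer [16] introduce safe Pareto improvements. In [17] they study what can be inferred from given OCs, and at what computational cost. Sauerberg and Oesterheld [22] characterize the improvements implied by dominance and isomorphism, and study commitments that achieve them [22, 23]. These papers take the OCs as premises. We derive them from a model of the agents and determine when the list is complete.

**Higher-order uncertainty.** Selection by contagion goes back to Rubinstein [21] and Carlsson and van Damme [3]. Weinstein and Yildiz [25] show that, under a richness condition, any rationalizable action of a single game can be made uniquely rationalizable by perturbing higher-order beliefs. Penta [19] and Chen et al. [4] study such selections without richness. Proposition 1 is close in spirit to these results, and its geometrically weighted prior follows Rubinstein [21] and Lipman [11]. Theorem 2 is a counterpart of the Weinstein–Yildiz theorem for comparisons between games. Applying their theorem to each game separately would not prove it, since that gives different agents for different games.

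The ex ante question for a single game is studied in work on robustness, global games and information design [8, 10, 14, 18]. We do not solve that question. Theorem 4 reduces the question for families to it. Bergemann et al. [1] also hold an unknown information structure fixed across games. They allow any equilibrium in each game, whereas we require the information structure to determine play.

**Comparative statics.** That supermodularity suffices for monotone comparative statics of extremal equilibria is classical [12, 24]. Milgrom and Shannon [13] give necessary and sufficient conditions for a single decision maker. Echenique [7] compares equilibria through adaptive dynamics, and Roy and Sabarwal [20] give conditions for increasing equilibria under strategic substitutes. We know of no earlier result showing that supermodularity is necessary for local comparisons that are robust to higher-order beliefs.

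**Techniques.** We use best replies as logic gates, as in hardness proofs for Nash equilibrium [5]. Lemma 8 is a version of Harary's balance theorem [9]. We also use Birkhoff's description of rings of sets [2], and an argument relating best-reply equivalence to affine equivalence (cf. [15]).

## A Proofs of results in the main text

### A.1 Proof of Proposition 1

We first show that ties are harmless.

**Lemma 6.** *For any distribution $\beta$ over profiles of attainable plans and any allowed $\theta$, some attainable plan maximizes $\theta+u_i^\Gamma(\cdot,\beta_\Gamma)$ in every game. Consequently, every plan that is attainable for a subfamily of $\mathcal G$ extends to an attainable plan for $\mathcal G$.*

*Proof.* In the bonus model, perturb $\theta$ slightly so that no ties remain. In the commitment model, choose a belief $\mu$ with $D_i^\Gamma(a,b;\mu)\ne0$ for all $\Gamma$ and $a\ne b$. View $\mu$ as a distribution over constant plans, and replace $\beta$ by $(1-\eta)\beta+\eta\mu$ for small $\eta>0$. In both cases the new maximizers are unique and were maximizers before. The second claim follows by induction on Definition 2. ∎

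A *pinned environment* is one in which each type is either normal or *pinned* to an attainable plan $r$. In game $\Gamma$, a pinned type is treated as committed to $r(\Gamma)$. The next lemma replaces pinned types by genuine ones at a bounded cost in probability.

**Lemma 7.** *There is a constant $C$, depending only on $\mathcal G$ and the model, with the following property. Take a pinned environment, and let $p$ be the sum of the probabilities of its pinned types. It can be turned into an environment by unpinning these types, adding new types, adding weight at most $Cp$ to the prior, and normalizing. The added weight lies on profiles that contain none of the originally normal types. No original type gains a rationalizable action in any game.*

*Proof.* Assume $p>0$. List the attainable plans of all players as $r_1,\dots,r_L$, so that each nonconstant $r_j$ is the response to some $(\beta_j,\theta_j)$ with $\beta_j$ supported on earlier plans. Responses are strict. So there is $\kappa>0$ such that each $r_j(\Gamma)$ remains the unique best reply when the opponents follow $\beta_j$ with probability at least $1/(1+\kappa)$ and otherwise act arbitrarily.

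Add a type $\tau_j$ for each $j$. It is committed if $r_j$ is constant and has bonus $\theta_j$ otherwise. Give each type pinned to $r_j$ the same commitment or bonus. For a type $t$ associated with a nonconstant $r_j$, the *block* of $t$ is the distribution on type profiles in which $t$ faces new types drawn according to $\beta_j$.

First add the block of each such pinned type $t$ with weight $P(t)/\kappa$. Then go through the nonconstant $r_j$ in decreasing order of $j$. Add the block of $\tau_j$ with weight $(p+W)/\kappa$, where $W$ is the weight added so far. In total this adds at most $(1+1/\kappa)^{L+1}p$. Discard types of probability zero.

Outside its own block, $\tau_j$ occurs only in blocks added earlier. A pinned type occurs only in its own block and in the original prior. So every type that has a block assigns it probability at least $1/(1+\kappa)$. By induction on $j$, we get $S^\infty_\Gamma(\tau_j)=\{r_j(\Gamma)\}$, and then the same for types pinned to $r_j$.

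The originally normal types keep their beliefs. By induction on $k$, their new rationalizable sets are therefore contained in their old sets $S^k_\Gamma$. ∎

*Proof of Proposition 1.* Take any environment. We construct attainable plans $r^k_t$ with $r^k_t(\Gamma)\in S^k_\Gamma(t)$ for all $\Gamma$. Constant plans work for $k=0$ and for committed types. For any other type $t$, obtain $r^{k+1}_t$ by applying Lemma 6 to its bonus and the distribution of $(r^k_{t_l})_{l\ne i}$ under $P(\cdot\mid t)$. If a type profile plays $\pi$, then $r^k_{t_i}=\pi_i$ for large $k$. This proves the first claim.

For the converse we prove slightly more. Call sets $B_i$ of attainable plans *self-supporting* if each $r\in B_i$ is the response to $(\beta_r,0)$ for some distribution $\beta_r$ on $B_{-i}$. We show that any $\pi$ with $\pi_i\in B_i$ for all $i$ is realizable. For strict equilibria, take $B_i=\{\pi_i\}$.

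Given $k$, introduce types $(r,h)$ for $r\in B_i$ and levels $h=0,\dots,k+1$. Pin $(r,0)$ to $r$ and let the other types be normal. For $h\ge1$, put weight $\eta^h$ on $(r,h)$ facing types of level $h-1$ drawn according to $\beta_r$. Put weight $\eta^{k+2}$ on the profile $t^*=((\pi_i,k+1))_i$. Normalize, and discard types of probability zero.

As $\eta\to0$, the belief of $(r,h)$ for $h\ge1$ converges to $\beta_r$ on level $h-1$. So for small $\eta$, induction on $h$ shows that its only rationalizable action in $\Gamma$ is $r(\Gamma)$. Hence $t^*$ plays $\pi$. All types within $k$ links of $t^*$ have level at least $1$ and are normal. Applying Lemma 7 preserves both properties. ∎

### A.2 Proof of Theorem 2 and Corollary 3

Let $K$ be the set of all switches in part 1. In part 2, let $K$ be the set of *upward* switches $(i,a,b)$ with $a<b$. Edges always refer to $\Gamma_0$.

**Lemma 8.** *The graph induced on $K$ is strongly connected.*

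*Proof.* Note that $s\to s'$ if and only if $\bar s\to\overline{s'}$. In part 2, supermodularity excludes edges from upward to downward switches, and the claim follows from irreducibility.

In part 1, fix a switch $s_0$ and let $Z$ be the set of switches reachable from it. By irreducibility, $Z$ contains each switch or its reverse.

Suppose $Z$ never contains both. Define $a<b$ for Player $i$ if $(i,a,b)\in Z$. All cross-differences between members of $Z$ are nonnegative, since a negative one would give an edge out of $Z$. Suppose there is a cycle $a<b<b'<a$. For any switch in $Z$ of another player and any $e$, the three cross-differences along the cycle sum to zero, so they all vanish. Then neither $(i,a,b)$ nor its reverse has an incoming edge, contradicting irreducibility. So each relation $<$ is a tournament without $3$-cycles, that is, a total order. Under these orders $\Gamma_0$ is supermodular, a contradiction.

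Thus $s_0$ reaches both $z$ and $\bar z$ for some $z$, and so does $\bar s_0$. Every switch reaches $s_0$ or $\bar s_0$, and every switch is reached from $z$ or $\bar z$. ∎

Since $K$ contains switches of at least two players, each of its members has an incoming and an outgoing edge within $K$.

A *template* for Player $i$ is a vector $\theta\in\mathbb R^{A_i}$ together with finitely many beliefs $\nu$, for each of which $\theta+u_i^{\Gamma_0}(\cdot,\nu)$ has a unique maximizer $b(\nu)$.

**Lemma 9.** *For each template there is $\delta>0$ such that the following holds for every finite family at distance less than $\delta$ from $\Gamma_0$. If $\beta$ is a distribution over profiles of attainable plans and each $\beta_\Gamma$ belongs to the template, then $\Gamma\mapsto b(\beta_\Gamma)$ is attainable.*

*Proof.* In the bonus model this is continuity. In the commitment model, $\Gamma_0$ is strongly reduced. By the separating hyperplane theorem, this means that the vectors $u_i^{\Gamma_0}(\cdot,\mu)$, taken modulo constants, cover a neighborhood of zero. So there are $\eta\in(0,1)$ and a belief $\mu$ with $(1-\eta)u_i^{\Gamma_0}(\cdot,\mu)=\eta\theta$ up to a constant.

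View $\mu$ as a distribution over constant plans, and respond to $(1-\eta)\mu+\eta\beta$. Evaluated with the payoffs of $\Gamma_0$, the belief induced in $\Gamma$ yields $\eta(\theta+u_i^{\Gamma_0}(\cdot,\beta_\Gamma))$ up to a constant. Continuity again gives the claim. ∎

*Proof of Theorem 2.* We use finitely many templates, all determined by $\Gamma_0$. Choose $\delta$ to work for all of them. In the commitment model, choose it so small that all games within $\delta$ are strongly reduced, which is an open condition.

**Step 1: Signals are closed under union and intersection.** Call $U\subseteq\mathcal G$ a *signal* for $(i,a,b)$ if the plan "$b$ on $U$, $a$ elsewhere" is attainable. The sets $\emptyset$ and $\mathcal G$ are always signals.

Take an edge $(l,x,y)\to(i,a,b)$ in $K$ with witness $e$, so that in $\Gamma_0$

$$d_0:=D_i(a,b;x,e)<D_i(a,b;y,e)=:d_1.$$

For a threshold $d$, let $\theta_d(a)=d$ and $\theta_d(b)=0$, and let $\theta_d$ be very negative elsewhere. Then $b$ is optimal at $\nu$ if $D_i(a,b;\nu)>d$, and $a$ is optimal if $D_i(a,b;\nu)<d$.

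Let $U$ and $V$ be signals for $(l,x,y)$. Let Player $l$ follow each of the two corresponding plans with probability $1/2$, while the remaining opponents play $e$. In each game, $l$ then plays $y$ with probability $0$, $1/2$ or $1$. Apply Lemma 9 with $d=(3d_0+d_1)/4$ and with $d=(d_0+3d_1)/4$. This shows that $U\cup V$ and $U\cap V$ are signals for $(i,a,b)$.

Taking $U=V$ shows that signals pass along edges. By Lemma 8, all switches in $K$ have the same family $\mathcal S$ of signals, and it is closed under union and intersection.

Write $\Gamma\sqsubseteq\Gamma'$ if every member of $\mathcal S$ that contains $\Gamma$ also contains $\Gamma'$. The set $\{\Gamma':\Gamma\sqsubseteq\Gamma'\}$ is an intersection of signals. Hence every upward-closed set of the preorder $\sqsubseteq$ belongs to $\mathcal S$. In part 1, $K$ is closed under reversal. So $\mathcal S$ is closed under complement, and $\sqsubseteq$ is symmetric.

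**Step 2: Attainable plans respect $\sqsubseteq$.** Let $r$ be an attainable plan of Player $l$ with $r(\Gamma)=y$ and $r(\Gamma')=x$, where $(l,x,y)\in K$. Take an edge $(l,x,y)\to(i,a,b)$ in $K$ as in Step 1. Choose $d\in(d_0,d_1)$ different from $D_i^{\Gamma_0}(a,b;z,e)$ for all $z\in A_l$. Apply Lemma 9 with $\theta_d$, letting $l$ follow $r$ and the remaining opponents play $e$. This gives a signal that contains $\Gamma$ but not $\Gamma'$.

So $\Gamma\sqsubseteq\Gamma'$ implies $r(\Gamma)=r(\Gamma')$ in part 1, and $r(\Gamma)\le r(\Gamma')$ in part 2. We say that a plan with this property *respects* $\sqsubseteq$.

**Step 3: Every plan that respects $\sqsubseteq$ is attainable.** Fix $i$. Let $w$ be a full-support distribution over pairs consisting of a switch $(l,x,y)\in K$ with $l\ne i$ and a profile $e$ of the remaining opponents. Let $\mu^0$ and $\mu^1$ be the resulting distributions of $(x,e)$ and $(y,e)$. Define

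$$h(a)=u_i^{\Gamma_0}(a,\mu^1)-u_i^{\Gamma_0}(a,\mu^0).$$

Then $h(b)-h(a)$ is a $w$-average of cross-differences. For $(i,a,b)\in K$, at least one of them is positive. In part 2 none is negative, so $h$ is strictly increasing. In part 1, each $h(b)-h(a)$ is a nonzero linear form in $w$, so we can choose $w$ to make $h$ injective.

List the actions as $a_1,\dots,a_m$ in increasing order of $h$, and let

$$\nu_q=\mu^0+\frac{q-1}{m-1}(\mu^1-\mu^0),\qquad 1\le q\le m.$$

Choose $\theta$ so that in $\Gamma_0$ the actions $a_j$ and $a_{j+1}$ are tied at $\nu_{j+1/2}$, for each $j<m$. At $\nu_q$, the advantage of $a_{j+1}$ over $a_j$ is then

$$\left(q-j-\tfrac12\right)\frac{h(a_{j+1})-h(a_j)}{m-1}.$$

So for integer $q$, the unique maximizer at $\nu_q$ is $a_q$. This is our last template.

Now let $r$ respect $\sqsubseteq$. The sets $U_j=\{\Gamma:r(\Gamma)\in\{a_j,\dots,a_m\}\}$ are upward closed and hence signals. Draw $j$ uniformly from $\{2,\dots,m\}$, and independently draw $((l,x,y),e)$ from $w$. Let $l$ play $y$ on $U_j$ and $x$ elsewhere, and let the remaining opponents play $e$. A game with $r(\Gamma)=a_q$ lies in exactly $q-1$ of these sets $U_j$, so the belief induced there is $\nu_q$. By Lemma 9, $r$ is attainable.

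**Step 4: Identifying $\sqsubseteq$.** By (2), $\Gamma\equiv\Gamma'$ implies $\Gamma\sqsubseteq\Gamma'$. In part 2, so does $\Gamma\trianglelefteq\Gamma'$. We show that there are no other cases.

Suppose first that $\Gamma\sqsubseteq\Gamma'$ but $\Gamma'\not\sqsubseteq\Gamma$, which can only happen in part 2. Some signal contains $\Gamma'$ but not $\Gamma$. So for every player and all actions $x\le y$, some attainable plan takes the value $x$ in $\Gamma$ and $y$ in $\Gamma'$. Hence any beliefs $\mu\le\mu'$ arise as $\beta_\Gamma$ and $\beta_{\Gamma'}$ for a suitable $\beta$. Lemma 6 and Step 2 now give $\Gamma\trianglelefteq\Gamma'$.

Suppose next that $\Gamma\sqsubseteq\Gamma'\sqsubseteq\Gamma$. By Step 2, every attainable plan takes the same value in the two games. Apply Lemma 6 to distributions over constant plans. It follows that, for every belief and allowed bonus, the best replies in the two games agree whenever both are unique. In the bonus model this forces $D^\Gamma=D^{\Gamma'}$, since otherwise a bonus $\theta_d$ would separate the games. So $\Gamma\equiv\Gamma'$.

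In the commitment model, fix $i$ and $a\ne b$. Since $\Gamma$ is strongly reduced, there is a full-support belief at which $a$ and $b$ are tied in $\Gamma$ and beat all other actions. Near this belief, the linear forms $D_i^\Gamma(a,b;\cdot)$ and $D_i^{\Gamma'}(a,b;\cdot)$ have the same sign on the dense set of beliefs without ties. By continuity and homogeneity, the second form vanishes on an open subset of the kernel of the first. Hence

$$D_i^{\Gamma'}(a,b;\cdot)=\lambda_{ab}\,D_i^\Gamma(a,b;\cdot)\qquad\text{for some }\lambda_{ab}>0.$$

For distinct $a,b,b'$, the forms $D_i^\Gamma(a,b;\cdot)$ and $D_i^\Gamma(b,b';\cdot)$ are linearly independent, again because $\Gamma$ is strongly reduced. They sum to $D_i^\Gamma(a,b';\cdot)$, so $\lambda_{ab}=\lambda_{bb'}=\lambda_{ab'}$. Thus all of Player $i$'s multipliers agree, and $\Gamma\equiv\Gamma'$.

**Conclusion.** By Steps 2–4, a plan is attainable if and only if it satisfies the first implication of (2) in part 1, or both implications in part 2. Proposition 1 gives both parts of the theorem.

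In the commitment model, each action is the unique best reply in $\Gamma_0$ to some belief. After shrinking $\delta$, it is the unique best reply to that belief in every game of $\mathcal G$. So constant plans are responses too, and the sets of all attainable plans are self-supporting. The proof of Proposition 1 then covers arbitrary outcomes.

Finally, suppose that in the bonus model all cross-differences have absolute value at least $\gamma$. The templates of Step 1 have margin at least $\gamma/4$. In Step 2, the choice $d=d_0+\gamma/2$ gives margin at least $\gamma/2$. In Step 3 we may take $w$ to be a point mass, which gives margin at least $\gamma/(2(m-1))$. Payoff differences change by less than $2\delta$, so $\delta=\gamma/(4\max_i|A_i|)$ suffices. ∎

Corollary 3 is the case $\mathcal G=\{\Gamma,\Gamma'\}$. Here we use that, by Step 4, inequivalent games cannot satisfy both $\Gamma\trianglelefteq\Gamma'$ and $\Gamma'\trianglelefteq\Gamma$.

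### A.3 Proof of Theorem 4

We will take a product of environments, one for each game. The difficulty is that the unusual types that produce the right outcome in one game may upset play in another. For supermodular games, we avoid this by making all unusual types play the target outcome.

**Lemma 10.** *Let $\Gamma$ be supermodular and let $\mathbf a$ be ex ante realizable for $\{\Gamma\}$. Suppose no player $i$ is indifferent between two actions against $\mathbf a_{-i}$. Then $\mathbf a$ is ex ante realizable by environments in which every type of each Player $i$ is normal or committed to $a_i$.*

*Proof.* Let $M$ be the largest value of $|D_i(b,b';c)|$. Let $g>0$ be the smallest value of $|D_i(b,b';\mathbf a_{-i})|$ for $b\ne b'$. Fix $\eta\in(0,1)$ with $2M\eta<g$, and take an environment as in Definition 1 with $\varepsilon=\eta^2$.

Call a type of Player $i$ *good* if it is normal and its only rationalizable action is $a_i$. Call it *free* if it is good and assigns probability at most $\eta$ to some opponent's not being good. By Markov's inequality, each player's non-free types have total probability at most $\eta^2+\eta\le2\eta$.

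Form a new environment as follows. Commit all non-free types of each Player $i$ to $a_i$, and add a new type $z_i$ committed to $a_i$. For each free type $t$ of Player $i$, add weight $\zeta P(t)$ on $(t,z_{-i})$, where $\zeta=2M\eta/g$. Then normalize. Write $S^k$ and $\hat S^k$ for the sets in the old and new environments. We claim that for every good type $t$ and every $k$,

$$\min S^k(t)\le\min\hat S^k(t)\qquad\text{and}\qquad\max\hat S^k(t)\le\max S^k(t).$$

This is clear for $k=0$. It is also clear for good types that are now committed, since $a_i\in S^k(t)$. Assume it for $k$ and let $t$ be free. We prove the first inequality for $k+1$; the second is symmetric.

Let $\mu$ be the old belief of $t$ when every opposing type plays its least action in $S^k$. Let $b'$ be the least best reply to $\mu$, and take any $b<b'$. Then $D_i(b,b';\mu)>0$. By supermodularity, the same holds under every old round-$k$ conjecture. So $b'=\min S^{k+1}(t)$.

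Obtain $\hat\mu$ from $\mu$ by letting each opposing type that is not good play its action in $\mathbf a$ instead. Since $t$ is free, $D_i(b,b';\hat\mu)>-2M\eta$. Moreover, $\hat\mu$ is supported on profiles $c\le\mathbf a_{-i}$. Hence $D_i(b,b';\mathbf a_{-i})>-2M\eta>-g$, and therefore $D_i(b,b';\mathbf a_{-i})\ge g$.

By the induction hypothesis and supermodularity, under every new round-$k$ conjecture the advantage of $b'$ over $b$ is at least

$$\frac{D_i(b,b';\hat\mu)+\zeta g}{1+\zeta}>0.$$

So $b\notin\hat S^{k+1}(t)$, which proves the claim.

It follows that every free type still has $a_i$ as its only rationalizable action. All players are free with probability at least $1-2n\eta-n\zeta$, which tends to one as $\eta\to0$. ∎

*Proof of Theorem 4.* Necessity follows from Definition 1 and Proposition 1. For sufficiency, fix $\varepsilon>0$. In case (i), let $\Gamma^1,\dots,\Gamma^q$ represent the $\equiv$-classes of $\mathcal G$. In case (ii), let them be all games in $\mathcal G$. For each $j$, take an environment $E^j$ as in Definition 1 for $\pi(\Gamma^j)$ and $\varepsilon$. In case (ii), choose it as in Lemma 10.

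Form the independent product of the $E^j$, with types $t=(t^1,\dots,t^q)$. Let $t$ be normal if all its coordinates are. Otherwise pin $t$ to an attainable plan $r$ such that

$$r(\Gamma^j)\in S^\infty_{\Gamma^j}(t^j)\qquad\text{for all } j.$$

Such a plan exists in case (i), because every plan that is constant on $\equiv$-classes is attainable (Appendix A.2). In case (ii) we use a different rule: we pin all these types of Player $i$ to $\pi_i$, which is attainable by Proposition 1. This plan also satisfies the displayed condition. Indeed, all non-normal types of $E^j$ are committed to the equilibrium $\pi(\Gamma^j)$, so $\pi_i(\Gamma^j)$ is rationalizable for every type of Player $i$ in $E^j$.

We claim that $S^k_{\Gamma^j}(t)\subseteq S^k_{\Gamma^j}(t^j)$ for all $t$, $j$ and $k$. For pinned types this is the displayed condition. For normal types, use induction on $k$. By independence, a round-$k$ conjecture of $t$ projects to a round-$k$ conjecture of $t^j$ with the same belief about actions.

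Hence, with probability at least $1-q\varepsilon$, all players are normal and $\pi(\Gamma^j)$ is uniquely rationalizable in each $\Gamma^j$. In case (i), this extends to all of $\mathcal G$. Equivalent games have the same best replies, and both $\pi$ and the pinned plans are constant on classes.

The probabilities of the pinned types sum to at most $nq\varepsilon$. So Lemma 7 gives an environment in which all players are normal and play $\pi$ with probability at least $(1-q\varepsilon)/(1+Cnq\varepsilon)$. Since $C$ does not depend on $\varepsilon$, this tends to one. ∎

### A.4 Proof of Theorem 5

*Necessity.* Assume (3). Take opposing profiles $c,c'$ of a player $i\in I$ with $c_l\le c'_l$ for all $l\in I\setminus\{i\}$. Let $x$ be the restriction of $c$ to these players. By supermodularity,

$$\lambda_iD_i^\Gamma(c)\le\lambda_iD_i^\Gamma(x,\mathbf 1_{-I})\le D_i^{\Gamma'}(x,\mathbf 0_{-I})\le D_i^{\Gamma'}(c').$$

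By induction on Definition 2, every attainable plan of a player in $I$ has $r(\Gamma)\le r(\Gamma')$. Since $I$ is nonempty, Proposition 1 gives $\pi(\Gamma)\le\pi(\Gamma')$.

*Sufficiency for two games.* Write plans on a pair $(\Gamma,\Gamma')$ as pairs of actions. We show that if $\Gamma\not\rightsquigarrow\Gamma'$, then $(1,0)$ is attainable for every player.

Suppose instead that the set $I$ of players for whom it is unattainable is nonempty, and let $i\in I$. Her opponents outside $I$ can follow $(1,0)$, and those in $I$ can follow any constant plans $x$. So the convex hull of the points

$$\big(D_i^\Gamma(x,\mathbf 1_{-I}),\ -D_i^{\Gamma'}(x,\mathbf 0_{-I})\big)$$

misses the open positive quadrant. By separation, there are $\alpha,\alpha'\ge0$, not both zero, with $\alpha D_i^\Gamma(x,\mathbf 1_{-I})\le\alpha'D_i^{\Gamma'}(x,\mathbf 0_{-I})$ for all $x$. Both are positive, because $D_i^\Gamma(\mathbf 1)>0>D_i^{\Gamma'}(\mathbf 0)$. This gives (3), a contradiction.

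*Sufficiency in general.* Let $f\colon\mathcal G\to\{0,1\}$ be the plan that $\pi$ prescribes to every player. We show by induction on $|\mathcal G|$ that $f$ is attainable for every player. This is clear if $f$ is constant. Otherwise pick $\Gamma,\Gamma'$ with $f(\Gamma)=1$ and $f(\Gamma')=0$.

Say that a plan $r$ on $\mathcal G$ *lifts* a plan $(y,y')$ on $(\Gamma,\Gamma')$ if $r(\Gamma)\ge y$, $r(\Gamma')\le y'$, and $r=f$ on all other games. We claim that every attainable plan on the pair has an attainable lift.

By the induction hypothesis and Lemma 6, each player has an attainable plan that agrees with $f$ except possibly at $\Gamma$. It lifts $(0,0)$. Likewise, a plan that agrees with $f$ except possibly at $\Gamma'$ lifts $(1,1)$.

Now let $(y,y')$ be the response to a distribution over plans that have attainable lifts. Replace these plans by their lifts, and apply Lemma 6 to obtain an attainable plan $r$. In every game outside the pair, all opponents follow $f$, so the unique best reply is to follow $f$. In $\Gamma$ the opponents' actions have weakly increased, so $r(\Gamma)\ge y$. In $\Gamma'$ they have weakly decreased, so $r(\Gamma')\le y'$. This proves the claim.

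By assumption $\Gamma\not\rightsquigarrow\Gamma'$, so $(1,0)$ is attainable on the pair for every player. Its only lift is $f$. Proposition 1 completes the proof. ∎

### A.5 Details of the examples

**Both equilibria of version (B) are ex ante realizable for $0\le s<1$.** We use a standard contagion construction. Take types $1,\dots,L$, where type $p$ belongs to Firm $p\bmod3$. Let the prior be uniform on the triples $\{p,p+1,p+2\}$. Commit types $1,2,L-1,L$ to the desired action and let the others be normal.

A normal type $p$ assigns probability $2/3$ to its predecessor's having type $p-1$. If that type adopts, the gain from adopting is at least $8-2-5+s>0$. If it does not, the gain is at most $4-5+s<0$. By induction, the desired action is uniquely rationalizable for all types. Committed types occur with probability at most $4/(L-2)$.

**For distant games, binary constraints need not suffice.** Consider three two-player Stag Hunts in the bonus model, with the following values of $(D_i(0),D_i(1))$.

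| | Player 1 | Player 2 |
|---|---|---|
| $\Gamma^1$ | $(-6,1)$ | $(-6,3)$ |
| $\Gamma^2$ | $(-6,3)$ | $(-6,1)$ |
| $\Gamma^3$ | $(-1,2)$ | $(-1,2)$ |

For both players and all $(x,y,z)\ne(1,1,0)$,

$$\tfrac12D_i^{\Gamma^1}(x)+\tfrac12D_i^{\Gamma^2}(y)\le D_i^{\Gamma^3}(z).$$

By induction, the plan $(1,1,0)$ is unattainable. So $(\mathbf 1,\mathbf 1,\mathbf 0)$ is not realizable.

However, each of its restrictions to two games extends to a realizable assignment. For $(\Gamma^1,\Gamma^2)$, use the constant plan $1$. For the other two pairs, give a player the bonus $-5/2$ for action $1$ and let the opponent always play $1$. Player 2's response is $(1,0,0)$, and Player 1's is $(0,1,0)$. In each case the other player's response without a bonus is the same plan, and Proposition 1 applies. Thus any BCS on these three games that permits all realizable assignments of strict equilibria also permits $(\mathbf 1,\mathbf 1,\mathbf 0)$.
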